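# Subset selection without a sparsity assumption: learning curves for high-dimensional regression with exchangeable covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression from $n$ samples with $p\gg n$ exchangeable covariates and Gaussian noise of variance $\sigma^2$. The regression function $f$ need not be sparse, additive or smooth. Let $R_n(f)$ be the least squared-$L^2$ risk at $f$ among estimators that treat the covariates symmetrically. For a set $J$ of covariates, let $f_J$ be the average of $f$ over even permutations of the other covariates. Let $I(J)$ be the information about the response that survives this symmetrization, and let $J(\lambda)$ maximize $I(J)-\lambda|J|$.

Suppose that $\mathbb Ef^4=O(\sigma^4)$ and $n\to\infty$, and fix $\eta\in(0,1)$. When $n=o(p)$, we prove that $R_n(f)\ge\|f-f_{J(\lambda)}\|^2-o(\sigma^2)$ for $\lambda=(1-\eta)\log(p/n)/n$. When $n=p^{o(1)}$, we prove the matching upper bound for $\lambda=(1+\eta)\log(p)/n$. Thus, up to a symmetric background, only a sparse part of $f$ can be learned, and in the second regime each learned variable costs asymptotically $\log p$ nats. We also give a non-asymptotic lower bound for square-integrable $f$. Finally, for $n\le\sqrt p$ and every permutation-invariant class uniformly bounded by $O(\sigma)$, we show that the time-averaged minimax rate splits into a subset selection term and an estimation term.

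## 1 Introduction

Regression with more covariates than observations is usually made tractable by assuming that only $s\ll p$ covariates matter. For sums of $s$ univariate functions from a class $\mathcal H$, Raskutti, Wainwright and Yu [17] proved a minimax lower bound of order
$$\max\Big\{\frac{\sigma^2s\log(p/s)}{n},\ s\,\epsilon_n^2(\mathcal H)\Big\}.\tag{1}$$
They interpreted the two terms as the costs of selecting a subset and of estimating on it. Matching upper bounds followed [18], as did similar rates for sparse models with interactions [23].

These results take sparsity as given. The usual justification is the "bet on sparsity" [10], the belief that no method can succeed on a dense problem. For general nonlinear functions this is far from evident, since a function of all $p$ covariates might have some other structure that makes it learnable. Two questions therefore arise. Which functions can be learned when $p\gg n$? How much of a given function can be learned from $n$ samples?

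Some restriction is needed, because an estimator could simply guess $f$. We require that it make no use of the order of the covariates. The Lasso, penalized additive fits, random forests and fully connected networks with i.i.d. initialization all have this property. The proof of the first term in (1) places copies of one univariate function at unknown coordinates, which suggests that the term is a consequence of this symmetry alone.

We confirm this for exchangeable covariates. If $n=o(p)$ and $\mathbb Ef^4=O(\sigma^4)$, then a symmetric estimator asymptotically does no better than a function that singles out $O(n/\log(p/n))$ covariates and treats all others alike. If moreover $n=p^{o(1)}$, we identify the covariates that are learned and the resulting risk. This regime includes the one in which selection dominates (1) for Sobolev classes.

Earlier sharp results assume a sparse model. Mutual information conditions for support recovery appear in [2, 20]. An all-or-nothing transition is known for sparse linear regression [19], and a staircase-shaped risk for sparse generalized linear models [13]. As in [2, 20], we sort competing hypotheses by their overlap with the truth. The main new difficulty is that a general function has no small support with which to define an overlap.

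Symmetry of an algorithm has been used for lower bounds in [15, 1]. An oracle that knows the truth up to relabeling is the benchmark in competitive distribution estimation [16, 21]. For linear models with sign- and permutation-invariant convex constraints, see [14]. Boolean functions with polynomially many distinct relabelings are known to be partially symmetric [5, 4]; see also [3]. Our Lemma 2 is an approximate statement of this kind. Up to constants it can be deduced from spectral estimates of Keevash and Lifshitz [12], and we include an elementary proof.

Section 2 sets up the problem. Section 3 states the results and some consequences, Section 4 contains the proofs, and Section 5 discusses their limits.

## 2 Background and problem formulation

We observe
$$y^{(i)}=f(X^{(i)})+w^{(i)},\qquad i=1,\dots,n.\tag{2}$$
The vectors $X^{(i)}\in\mathbb R^p$ are i.i.d. from an exchangeable law $\mathbb P$, and the $w^{(i)}\sim N(0,\sigma^2)$ are independent of each other and of the covariates. The i.i.d. coordinates of [17] are a special case. Estimators may depend on $\mathbb P$ and $\sigma$. We write $\|\cdot\|$ and $\|\cdot\|_4$ for the $L^2(\mathbb P)$ and $L^4(\mathbb P)$ norms. The letters $c,C$ denote positive universal constants, which may change from line to line.

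### 2.1 Equivariant estimators

The symmetric group $S_p$ acts orthogonally on $L^2(\mathbb P)$ by $(\pi f)(x)=f(x_{\pi(1)},\dots,x_{\pi(p)})$. Define
$$R_n(f):=\inf_{\widehat f}\max_{\pi\in S_p}\mathbb E_{\pi f}\|\widehat f-\pi f\|^2 .$$
An estimator is *equivariant* if relabeling the covariates relabels its output in the same way, in distribution. Its risk is then constant on orbits. Any estimator can be made equivariant by relabeling at random, so $R_n(f)$ is the least risk at $f$ of an equivariant estimator.

A class $\mathcal F$ is *invariant* if it is closed under $S_p$. Its minimax risk, over all estimators, is at least $\sup_{f\in\mathcal F}R_n(f)$.

### 2.2 Partial symmetrization and information

For $J\subseteq[p]$, let $A_J$ be the group of even permutations that fix every element of $J$. Let $\Pi_J$ be the average over $A_J$, which is an orthogonal projection. Set
$$f_J:=\Pi_Jf,\qquad e(J):=\|f-f_J\|^2,\qquad e_s(f):=\min_{|J|\le s}e(J).$$
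The projections increase with $J$, and $\pi\Pi_J=\Pi_{\pi J}\pi$.

We have $f_J=\mathbb E[f\mid\mathcal G_J]$, where $\mathcal G_J$ is the $\sigma$-field of $A_J$-invariant events. It records $X_J$, the unordered values of the other coordinates and, if those are distinct, the parity of the permutation that sorts them. This background cannot be omitted, since a function such as $p^{-1/2}\sum_jx_j$ has $R_n(f)=0$.

For a single observation $(X,Y)$, let $I(J)$ be the mutual information between $Y$ and $\mathcal G_J$. Then
$$0\le I(J)\le\tfrac12\log\big(1+\operatorname{Var}(f)/\sigma^2\big).\tag{3}$$
We write $J(\lambda)$ for any maximizer of $I(J)-\lambda|J|$.

The background is negligible when the coordinates are independent and most of them are irrelevant. Suppose that $f$ depends on $s_0$ independent coordinates and that $m=\lfloor(p-|J|)/s_0\rfloor\ge3$. Then $u=f-\mathbb E[f\mid X_J]$ has $m$ images under $A_J$ that share no coordinates outside $J$. These images are orthogonal and have the same projection $\Pi_Ju$. Averaging them gives
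$$\|f_J-\mathbb E[f\mid X_J]\|^2\le\|f-\mathbb E[f\mid X_J]\|^2/m.\tag{4}$$

### 2.3 Metric entropy modulo permutations

For an invariant class $\mathcal F$, let $N(\epsilon;\mathcal F)$ be the least number of functions $g_1,\dots,g_N\in\mathcal F$ such that each $f\in\mathcal F$ is within $\epsilon$ of some $\pi g_j$. It counts shapes and ignores their placement. A single orbit has $N=1$.

## 3 Main results and some consequences

In asymptotic statements, $n\to\infty$, and $p$, $\mathbb P$, $\sigma$, $f$ and $\mathcal F$ may all depend on $n$.

**Theorem 1.** *Fix $b\ge1$ and $\eta\in(0,1)$. Let $J_\pm=J(\lambda_\pm)$, where*
$$\lambda_-\sim(1-\eta)\frac{\log(p/n)}n,\qquad\lambda_+=(1+\eta)\frac{\log p}n .$$

*(a) If $n=o(p)$ and $\|f\|_4\le b\sigma$, then*
$$R_n(f)\ge e(J_-)-o(\sigma^2).$$

*(b) Suppose that $\log n=o(\log p)$. Let $\mathcal F$ be an invariant class whose members satisfy $\|f\|_4\le b\sigma$, and suppose that $\log N(\epsilon\sigma;\mathcal F)=o(n)$ for each fixed $\epsilon>0$. Then there is an estimator such that, uniformly over $f\in\mathcal F$,*
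$$\mathbb E_f\|\widehat f-f\|^2\le e(J_+)+o(\sigma^2).$$

*Both parts remain true if $J_\pm$ maximize their criteria only up to a uniform $o(1)$.*

Take $\mathcal F$ to be one orbit. For $n=p^{o(1)}$ and every $f$ with $\|f\|_4\le b\sigma$, we obtain
$$e\Big(J\big((1-\eta)\tfrac{\log p}{n}\big)\Big)-o(\sigma^2)\ \le\ R_n(f)\ \le\ e\Big(J\big((1+\eta)\tfrac{\log p}{n}\big)\Big)+o(\sigma^2).\tag{5}$$
This determines the learning curve up to $o(\sigma^2)$ in risk and an arbitrarily small relative change in sample size.

By (3), $\lambda|J(\lambda)|\le\frac12\log(1+\operatorname{Var}(f)/\sigma^2)$. Part (a) therefore gives a quantitative form of the bet on sparsity.

**Corollary 1.** *Under the conditions of Theorem 1(a),*
$$R_n(f)\ge e_s(f)-o(\sigma^2)\qquad\text{for}\qquad s=(1+\eta)\,\frac{n\log(1+\operatorname{Var}(f)/\sigma^2)}{2\log(p/n)} .$$

Rates of convergence call for a multiplicative error term. The next result provides one, at the cost of a constant factor in $s$.

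**Theorem 2.** *Let $f\in L^2(\mathbb P)$ and $\eta\in(0,1)$, and put*
$$K=\frac C\eta\left(1+\min\Big\{\frac n2\log\Big(1+\frac{\operatorname{Var}f}{\sigma^2}\Big),\ \min_J\Big[|J|\log p+\frac{n\,e(J)}{2\sigma^2}\Big]\Big\}\right).$$
*If $K\le cp$, then $R_n(f)\ge(1-\eta)\,e_s(f)$ for $s=2K/\log(p/K)$.*

For classes with many shapes, we use the time-averaged minimax risk
$$\overline R_n(\mathcal F):=\inf_{(\widehat f_t)}\sup_{f\in\mathcal F}\frac1n\sum_{t=0}^{n-1}\mathbb E_f\|\widehat f_t-f\|^2,$$
where $\widehat f_t$ uses the first $t$ observations. Define a selection term and an estimation term by
$$S_n:=\sup_{f\in\mathcal F}\min_J\Big\{e(J)+\frac{\sigma^2|J|\log p}n\Big\},\qquad\epsilon_n^2:=\inf_{\epsilon>0}\Big\{\epsilon^2+\frac{\sigma^2\log N(\epsilon;\mathcal F)}n\Big\}.$$

**Theorem 3.** *Let $\mathcal F$ be an invariant class of functions bounded by $b\sigma$, and let $n\le\sqrt p$. With constants depending only on $b$,*
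$$\overline R_n(\mathcal F)+\sigma^2/n\ \asymp\ \max\{S_n,\epsilon_n^2\}+\sigma^2/n .$$

### 3.1 Some consequences

*Independent covariates:* Suppose that the coordinates are independent and that $f$ depends on $o(p)$ of them, possibly many more than $n$. Apply (4) to $f$ and to the conditional density of $Y$, and use Lemma 5(ii) below. In Theorem 1 we may then replace $I(J)$ by $I(X_J;Y)$, and $e(J)$ by $\mathbb E\operatorname{Var}(f\mid X_J)$. In the regime of (5), the learned set thus maximizes
$$n\,I(X_J;Y)-|J|\log p,$$
up to the factor $1\pm\eta$ in the penalty.

*Sparse additive models:* Let $f=s^{-1/2}\sum_{j\in S}h_j(x_j)$, with independent coordinates, $|S|=s=o(n)$ and fixed $\sigma$. Let the $h_j$ be centered members of a fixed class that is uniformly bounded and totally bounded in $L^2$. This family satisfies the moment and entropy conditions of Theorem 1(b). For $n=p^{o(1)}$, one estimator therefore attains the curve (5) at every member.

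*Linear models:* Let $f=\sum_j\beta_jx_j$, with standard Gaussian design, $\|\beta\|_2=O(\sigma)$ and $o(p)$ nonzero coefficients. The criterion in (5) is to minimize
$$n\log\Big(\sigma^2+\sum_{j\notin J}\beta_j^2\Big)+2|J|\log p,$$
a population version of the risk inflation criterion [7]. With $s$ equal coefficients, it is concave in the number selected. The risk then drops from $\|f\|^2$ to zero at $n=2s\log p/\log(1+\|f\|^2/\sigma^2)$, in agreement with [19]. In particular, the constant in Corollary 1 cannot be improved.

*The selection term in (1):* Take independent coordinates and $f=\sum_{j\le s}g(x_j)$, where $g$ is centered and $\|g\|^2=a\sigma^2\log(p/s)/n$ for a small constant $a$. If $s\le p/10$ and $s\log(p/s)\ge C$, then Theorem 2 and (4) give
$$R_n(f)\ge\tfrac12e_{s/2}(f)\ge c\,\sigma^2s\log(p/s)/n.$$

*Ordinary minimax risk:* Let $R_n(\mathcal F)$ be the usual minimax risk. For every integer $\ell\ge1$,
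$$\overline R_{\ell n}-\overline R_n/\ell\le R_n(\mathcal F)\le\overline R_n.$$
The right side follows by averaging the estimators, and the left by switching to a minimax estimator at time $n$. Theorem 3 therefore also gives the usual minimax rate whenever $\overline R_n$ decays like $n^{-\alpha}$, with $\alpha<1$, over a sufficiently wide range of sample sizes.

## 4 Proofs

Section 4.1 shows that a vector nearly fixed by many permutations is nearly fixed by some $A_J$ with $J$ small. Section 4.2 derives Theorems 2 and 3. Section 4.3 assigns to every function a small *core*, which stands in for its support. Sections 4.4 and 4.5 prove Theorem 1 by comparing the core of the truth with the core of a posterior sample.

### 4.1 Nearly invariant vectors

Lemmas 1–3 hold for any orthogonal representation of $S_p$ on a Hilbert space.

For a triple $T\subseteq[p]$ with 3-cycles $t,t^{-1}$, the operator $Q_T=(2-t-t^{-1})/3$ is an orthogonal projection, and $\|u-tu\|^2=3\|Q_Tu\|^2$. Put $D_\Omega=\sum_{T\subseteq\Omega}Q_T$. This operator is positive semidefinite, has finite spectrum, and commutes with all permutations of $\Omega$. Its kernel is the range of $\Pi_{\Omega^c}$.

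**Lemma 1.** *If $|J|,|J'|\le s$, then $\|\Pi_J\Pi_{J'}-\Pi_{J\cap J'}\|\le C\sqrt{s/p}$.*

*Proof.* We may assume that $s$ is an integer in $[1,p/10]$. Let $O=J\cap J'$ and $\Omega=O^c$. Choose $m=\lfloor|\Omega|/s\rfloor\ge p/(2s)$ disjoint $s$-subsets $J_1,\dots,J_m$ of $\Omega$, with $J\setminus O\subseteq J_1$ and $J'\setminus O\subseteq J_2$. Put $P_l=\Pi_{O\cup J_l}-\Pi_O$.

The operator $D_{\Omega\setminus J_l}$ is at most $D_\Omega$ and vanishes on the range of $\Pi_{O\cup J_l}$. Each triple meets at most three of the $J_l$. Hence
$$(m-3)D_\Omega\le\sum_lD_{\Omega\setminus J_l}\le\sum_l(1-\Pi_{O\cup J_l})D_\Omega .$$
Restricting to the eigenspaces of $D_\Omega$ gives $\sum_lP_l\le3$.

Let $u$ be in the range of $P_1$. For each $l\ge2$, some element of $A_{O\cup J_1}$ maps $J_2$ onto $J_l$, so $\|P_lu\|=\|P_2u\|$. Thus $(m-1)\|P_2u\|^2\le2\|u\|^2$. Finally, $\Pi_J\Pi_{J'}-\Pi_O=(\Pi_J-\Pi_O)(\Pi_{J'}-\Pi_O)$ has norm at most $\|P_1P_2\|$. ∎

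**Lemma 2.** *Let $1\le k\le cp$. Suppose that $\|\pi u-u\|\le\epsilon$ for at least a fraction $e^{-k}$ of $S_p$. Then $\|u-u_J\|\le C\epsilon$ for some $J$ with $|J|\le2k/\log(p/k)$.*

*Proof.* The function $\ell(\pi)=\|\pi u-u\|$ is subadditive and unchanged by inversion. By averaging over cosets, at least a fraction $e^{-k}$ of any subgroup has $\ell\le2\epsilon$.

*Step 1: disjoint triples.* Let $M$ consist of $m$ disjoint triples $\{a_i,b_i,c_i\}$. We show that deleting at most $30k$ of them leaves a family $M'$ with
$$\|u-\Pi^{M'}u\|\le C\epsilon,\qquad\text{where }\ \Pi^{M'}=\prod_{T\in M'}(1-Q_T).\tag{6}$$
We use a density-restoring restriction and an inner product estimate, as in [9].

For $x,y\in\mathbb F_2^m$, let $\alpha_x=\prod_i(a_i\,b_i)^{x_i}$ and $\beta_y=\prod_i(b_i\,c_i)^{y_i}$. The set $\{x:\ell(\alpha_x)\le2\epsilon\}$ has density at least $e^{-k}$. Choose a maximal $U\subseteq[m]$ such that at least a fraction $2^{-0.9|U|}$ of this set shares one pattern on $U$. Then $2^{-0.9|U|}e^{-k}\le2^{-|U|}$, so $|U|\le15k$.

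Let $x$ be a uniform element of the set with that pattern, shifted by one fixed such element. Then $x$ vanishes on $U$ and $\ell(\alpha_x)\le4\epsilon$. By maximality, each pattern on a set $S$ disjoint from $U$ has probability at most $2^{-0.9|S|}$. Construct $U'$ and an independent $y$ in the same way, and delete the triples indexed by $U\cup U'$.

The commutator $\rho=(\alpha_x\beta_y)^2$ equals $\prod_it_i^{x_iy_i}$, where $t_i$ is a fixed 3-cycle on the $i$th triple. It lies in the group $\mathbb Z_3^{M'}$ generated by the surviving $t_i$, and $\ell(\rho)\le16\epsilon$.

Let $\chi$ be a character of this group with support $S\neq\emptyset$. Then $\mathbb E\chi(\rho)$ is a bilinear form in the laws of $x_S$ and $y_S$, each of which has Euclidean norm at most $2^{-0.45|S|}$. Its matrix is a tensor product of $|S|$ matrices $\left(\begin{smallmatrix}1&1\\1&\zeta\end{smallmatrix}\right)$ with $\zeta=e^{\pm2\pi\mathrm i/3}$, each of norm $\sqrt3$. Therefore
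$$|\mathbb E\chi(\rho)|\le(\sqrt3\cdot2^{-0.9})^{|S|}\le0.93.$$
Complexifying and expanding $u$ in characters gives $\mathbb E\,\ell(\rho)^2\ge0.14\|u-\Pi^{M'}u\|^2$, which proves (6).

*Step 2: all but $O(k)$ points.* Let $M$ be a uniformly random family of $\lfloor p/3\rfloor$ disjoint triples. Each triple belongs to $M$ with the same probability $\vartheta\asymp p^{-2}$. Call a triple *good* if it belongs to $M'$ with probability at least $\vartheta/2$, and *bad* otherwise. There are at most $60k/\vartheta\le Ckp^2$ bad triples. Hence the set $J_1$ of points lying in more than $p^2/100$ bad triples has size at most $Ck$. Put $\Omega=J_1^c$ and $V=\sum_{T\in M',\,T\subseteq\Omega}Q_T$.

For distinct $i,j,l,a,b$, the 3-cycles on $\{i,a,b\}$, $\{j,a,b\}$ and $\{l,a,b\}$ generate the alternating group on these five points. By the triangle inequality,
$$Q_{\{i,j,l\}}\le C\big(Q_{\{i,a,b\}}+Q_{\{j,a,b\}}+Q_{\{l,a,b\}}\big).\tag{7}$$
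We make two comparisons in the manner of [6].

First, average (7) over all pairs $\{a,b\}\subseteq\Omega\setminus\{i,j,l\}$, and sum over the disjoint triples occurring in $V$. This gives $V\le Cp^{-2}D_\Omega$.

Second, average only over pairs for which all three triples on the right are good. For small $c$ there are at least $p^2/4$ such pairs. Summing over all $\{i,j,l\}\subseteq\Omega$ gives
$$D_\Omega\le C\sum_{\text{good }T\subseteq\Omega}Q_T\le Cp^2\,\mathbb EV.$$

Let $P_V$ be the projection onto the range of $V$. An eigenspace of $D_\Omega$ with eigenvalue $d>0$ is preserved by $V$. On it we have $V\le Cdp^{-2}P_V$ and $\mathbb EV\ge cdp^{-2}$, so $\mathbb EP_V\ge c$. Since $P_V\le1-\Pi^{M'}$, it follows that $1-\Pi_{J_1}\le C\,\mathbb E(1-\Pi^{M'})$. By (6), $\|u-u_{J_1}\|\le C\epsilon$.

*Step 3: shrinking the set.* Let $m$ be the least integer exceeding $2k/\log(p/k)$. For uniform $\pi$ and small $c$,
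$$\Pr\big[|J_1\cap\pi J_1|\ge m\big]\le\Big(\frac{e|J_1|^2}{mp}\Big)^m\le(k/p)^{m/2}<e^{-k}.$$
So there is a $\pi$ with $\ell(\pi)\le\epsilon$ for which $J=J_1\cap\pi J_1$ has fewer than $m$ elements. Then $\|u-u_{\pi J_1}\|\le\|u-\pi u_{J_1}\|\le C\epsilon$, and hence $\|u-\Pi_{J_1}\Pi_{\pi J_1}u\|\le C\epsilon$. Lemma 1, applied to $u-u_J$, gives
$$\|\Pi_{J_1}\Pi_{\pi J_1}u-u_J\|\le\tfrac12\|u-u_J\|.$$
The last two bounds prove the lemma. ∎

### 4.2 Non-asymptotic bounds

We remove the constant in front of $\epsilon$ by applying Lemma 2 to the mean of an estimator, whose variance can be reduced by replication.

**Lemma 3.** *Let $\pi$ be uniform on $S_p$, and let $W$ satisfy $I(\pi;W)\le k$, where $k\ge1$. Let $\eta\in(0,1)$ and suppose that $K=Ck/\eta\le cp$. Then for every vector $u$ and every estimator $\widehat u(W)$,*
$$\mathbb E\|\widehat u-\pi u\|^2\ge(1-\eta)\min_{|J|\le2K/\log(p/K)}\|u-u_J\|^2 .$$

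*Proof.* Assume that the left side is finite. Let $\xi=\pi^{-1}\widehat u$, $\bar u=\mathbb E\xi$ and $v=\mathbb E\|\xi-\bar u\|^2$. The left side equals $\|u-\bar u\|^2+v$.

Let $\tau$ be uniform and independent of $(\pi,W)$. The vector $\tau\xi$ is a function of $W$ and $\tau\pi^{-1}$. The permutation $\tau\pi^{-1}$ is independent of $(\pi,W)$, and it is also independent of $\tau$. Hence
$$I(\tau;\tau\xi)\le I(\tau;W\mid\tau\pi^{-1})=I(\pi;W)\le k.$$

Take independent copies $\xi_1,\dots,\xi_m$ of $\xi$, and let $U=m^{-1}\sum_i\tau\xi_i$. Then $I(\tau;U)\le mk$. With $\epsilon^2=2v/m$, the event $\|U-\tau\bar u\|\le\epsilon$ has probability at least $1/2$. If $U$ and $\tau$ were independent, it would have probability at most $a=\Pr[\|\tau\bar u-\bar u\|\le2\epsilon]$. Data processing gives $\frac12\log(1/a)-\log2\le mk$, so $a\ge e^{-4mk}$.

Take $m=\lceil C/\eta\rceil$. Lemma 2 yields a set $J$ of the stated size with $\|\bar u-\bar u_J\|^2\le\eta v$. By Cauchy–Schwarz,
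$$\|u-u_J\|^2\le\big(\|u-\bar u\|+\sqrt{\eta v}\big)^2\le(1+\eta)\big(\|u-\bar u\|^2+v\big).\qquad∎$$

**Proof of Theorem 2.** Let $W$ be the data generated by $\pi f$. The covariates are independent of $\pi$, so the Gaussian maximum entropy bound gives $I(\pi;W)\le\frac n2\log(1+\operatorname{Var}(f)/\sigma^2)$.

Mutual information is also at most the average Kullback–Leibler divergence to any fixed law. Use the uniform mixture of the laws generated by the functions $\tau f_J$, of which there are at most $2p^{|J|}$. This gives $I(\pi;W)\le\log(2p^{|J|})+ne(J)/(2\sigma^2)$. Now apply Lemma 3. ∎

**Proof of Theorem 3.** For the lower bound we begin as in Yang and Barron [22]. Let $(\widehat f_t)$ have time-averaged risk at most $r=\overline R_n+\sigma^2/n$ on $\mathcal F$. Compare the data with the law that draws $y^{(t+1)}$ from $N(\widehat f_t(X^{(t+1)}),\sigma^2)$. This shows that every prior on $\mathcal F$ has mutual information at most $nr/(2\sigma^2)$ with the data.

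The average of the $\widehat f_t$ has risk at most $r$. By Fano's inequality, any subset of $\mathcal F$ with pairwise distances above $\sqrt{8r}$ has at most $e^k$ elements, where $k=nr/\sigma^2+2$. So $\mathcal F$ is covered by $e^k$ balls of radius $\sqrt{8r}$, and $\epsilon_n^2\le11r$.

For each $f\in\mathcal F$, one of these balls contains $\pi f$ for at least a fraction $e^{-k}$ of all $\pi$. Also $k\le b^2\sqrt p+3$. If $p$ is large in terms of $b$, Lemma 2 gives a set $J$ with $e(J)\le Cr$ and $|J|\log p\le8k$. Thus $S_n\le Cr$. If $p$ is bounded in terms of $b$, then so is $n$, and the claim is trivial.

For the upper bound, take $g_1,\dots,g_N$ as in Section 2.3, and let $J_j$ attain the minimum in $S_n$ for $g_j$. The dictionary $\{\tau(g_j)_{J_j}\}$ has $M\le2Ne^{nS_n/\sigma^2}$ elements. They are bounded by $b\sigma$ and approximate $\mathcal F$ within $\epsilon+\sqrt{S_n}$. When the dictionary and the regression function are bounded by $b\sigma$, the exponentially weighted means used in mirror averaging [11] satisfy
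$$\frac1n\sum_{t<n}\mathbb E\|\widehat f_t-f\|^2\le\min_g\|g-f\|^2+\frac{\beta\log M}n,\qquad\beta=(4+36b^2)\sigma^2 .$$
Indeed, for this $\beta$ and $|z'|\le b\sigma$, the map $z\mapsto\mathbb E[\exp\{((Y-z')^2-(Y-z)^2)/\beta\}\mid X]$ is concave on $[-b\sigma,b\sigma]$. Jensen's inequality and telescoping of the normalizing constants give the display. Optimizing over $\epsilon$ completes the proof. ∎

### 4.3 Reducing general functions to overlaps

Let $\mathcal L=L^2(\mathbb P\times\nu)$ for a $\sigma$-finite measure $\nu$, with $S_p$ acting on the first variable.

**Lemma 4 (Cores).** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that the following holds for $1\le k\le p/C_\gamma$. Every $v$ in the unit ball of $\mathcal L$ can be assigned a set $L(v)$ of size at most $C_\gamma k/\log(p/k)$ with this property. Let $L=L(v)$, $L'=L(v')$ and $O\subseteq L$, and let $\varphi$ be an $A_O$-invariant function with $|\varphi|\le1$. Then, for uniform $\tau$,*
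$$\Pr\Big[L\cap\tau L'=O\ \text{ and }\ \big|\langle\varphi v,\tau v'\rangle-\langle\varphi v_O,\tau v'_{\tau^{-1}O}\rangle\big|>3\gamma\Big]\le2e^{-k}.$$

*Proof.* Let $s=C'_\gamma k/\log(p/k)$, with $C'_\gamma$ large. Call $u$ *diffuse* if $\|u\|\le1$ and $\|u_J\|\le\gamma/2$ whenever $|J|\le s$. We claim that, for diffuse $u$ and $\|z\|\le1$,
$$\Pr\big[|\langle\tau u,z\rangle|>\gamma\big]\le e^{-k}.\tag{8}$$
Otherwise, after changing the sign of $z$ if necessary, $\langle\tau u,z\rangle>\gamma$ on a set of density at least $e^{-k}/2$. Draw $\tau$ uniformly from this set, draw $\pi$ independently from $S_p$, and let $W=\pi\tau^{-1}$. Then $I(\pi;W)\le2k$. The estimator $\gamma Wz$ of $\pi u$ has risk at most $\|u\|^2-\gamma^2$. But Lemma 3 with $\eta=\gamma^2/2$ bounds this risk below by $\|u\|^2-3\gamma^2/4$. This proves (8).

To construct $L$, start from the empty set. While some $J$ with $|J|\le s$ has $\|v_{L\cup J}-v_L\|>\gamma/2$, add $J$ to $L$. As in weak regularity arguments [8], each step increases $\|v_L\|^2$ by more than $\gamma^2/4$, so $|L|\le4s/\gamma^2$.

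At termination $\varphi(v-v_L)$ is diffuse, because $\varphi$ is $A_{L\cup J}$-invariant and so
$$\|\Pi_J(\varphi(v-v_L))\|\le\|\Pi_{L\cup J}(\varphi(v-v_L))\|=\|\varphi(v_{L\cup J}-v_L)\|\le\gamma/2 .$$
Likewise $v'-v'_{L'}$ is diffuse. By (8), except with probability $2e^{-k}$, the inner product $\langle\varphi v,\tau v'\rangle$ is within $2\gamma$ of $\langle\varphi v_L,\tau v'_{L'}\rangle$.

The last two vectors lie in the ranges of $\Pi_L$ and $\Pi_{\tau L'}$. Suppose that $L\cap\tau L'=O$. By Lemma 1, applying $\Pi_O$ to both changes their inner product by at most $\gamma$, once $C_\gamma$ is large. ∎

For the rest of the proof, rescale so that $\sigma=1$. Constants in $O(\cdot)$ depend only on $b$. We fix a small $\delta>0$, let $n\to\infty$, and send $\delta\to0$ at the end.

Let $q^f(x,y)$ be the $N(f(x),1)$ density at $y$, and write $q=q^f$. Integrals and norms of such functions are taken with respect to $\mathbb P\times dy$. Then $q_J$ is the conditional density of $Y$ given $\mathcal G_J$, and its conditional mean is $f_J$.

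Every conditional density $r$ used below satisfies $r\le1$ and $\int y^4r=O(1)$. For such densities put
$$H(r)=-\int r\log r,\qquad d^2(r,r')=\int\big(\sqrt r-\sqrt{r'}\big)^2,\qquad H(J)=H(q_J).$$
Since $I(J)+H(J)$ does not depend on $J$, the set $J(\lambda)$ minimizes $H(J)+\lambda|J|$. Moreover,
$$0\le H(J)\le B:=\tfrac12\log\big(2\pi e(1+b^2)\big).$$

**Lemma 5.** *Let $r,r'$ be such densities, with conditional means $m,m'$.*

1. *(i) $\int r\log(r'+\delta)\le-H(r)-d^2(r,r')+O(\sqrt\delta)$, and $\int r\log^2r=O(1)$.*
2. *(ii) $|H(r)-H(r')|\le O(\sqrt\delta)+4\|r-r'\|/\delta$.*
3. *(iii) $\|m-m'\|^2=O(d(r,r')^{2/3})$.*
4. *(iv) If $J\subseteq J'$, then $e(J)-e(J')=\|f_{J'}-f_J\|^2=O\big((H(J)-H(J'))^{1/3}\big)$.*
5. *(v) If $|J|,|J'|=o(p)$, then $H(J\cup J')+H(J\cap J')\le H(J)+H(J')+O(\sqrt\delta)+o(1)$.*

*Proof.* Cauchy–Schwarz with weight $1+y^2$ gives $\int\sqrt r=O(1)$. This bounds $\int r\log^2r$. The rest of (i) follows from $\log t\le2(\sqrt t-1)$ at $t=(r'+\delta)/r$.

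By (i), $-H(r)$ is within $O(\sqrt\delta)$ of $\log\delta+\int r\log(1+r/\delta)$. The derivative of $t\log(1+t/\delta)$ lies in $[0,2t/\delta]$, and $\|r\|,\|r'\|\le1$. This gives (ii).

For (iii), Cauchy–Schwarz gives $\|m-m'\|_1\le\int|y||r-r'|=O(d(r,r'))$. Now use $\|g\|^2\le\|g\|_1^{2/3}\|g\|_4^{4/3}$. Part (iv) follows, because $H(J)-H(J')$ is the Kullback–Leibler divergence of $q_{J'}$ from $q_J$, which dominates $d^2$.

For (v), let $O=J\cap J'$. Jensen's inequality and Lemma 1 give
$$\mathbb E\log\frac{q_Jq_{J'}}{(q_O+\delta)\,q_{J\cup J'}}\le\log\Big\langle\frac{q_J}{q_O+\delta},q_{J'}\Big\rangle\le\log\Big(\int\frac{q_O^2}{q_O+\delta}+o(1)\Big)\le o(1).$$
Apply (i) with $r=r'=q_O$. ∎

Consider a finitely supported prior $\mu$ on regression functions. If $\theta$ is the truth and $\theta'$ is a posterior sample, the Bayes risk is
$$\mathbb E\big[\|\theta\|^2-\langle\theta,\theta'\rangle\big].\tag{9}$$
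For a set $\omega$ of hypotheses, let
$$Z_\omega=\int_\omega\prod_iq^{\theta'}(X^{(i)},y^{(i)})\,d\mu(\theta'),$$
and let $Z$ be the same integral over all hypotheses. The posterior mass of $\omega$ is $Z_\omega/Z$, and $Z_\omega\le\mu(\omega)$. For any conditional density $M$ of the responses given the covariates, Markov's inequality under the prior gives
$$\Pr[Z<e^{-\delta n}M]\le e^{-\delta n}.\tag{10}$$

**Lemma 6.** *Let the data be generated by $f$. Suppose we are given $e^{o(n)}$ sets $\omega$ of hypotheses, each with a set $O_\omega\subseteq[p]$ and an $A_{O_\omega}$-invariant density $r_\omega$. Suppose that $\int q\,q^{\theta'}/(r_\omega+\delta)\le1+o(1)$, uniformly over $\omega$ and $\theta'\in\omega$. Then, with probability tending to one, every $\omega$ satisfies*
$$\tfrac1n\log Z_\omega\le\tfrac1n\log\mu(\omega)-H(O_\omega)-d^2(q_{O_\omega},r_\omega)+O(\sqrt\delta).$$

*Proof.* The ratio $Z_\omega/\prod_i(r_\omega+\delta)(X^{(i)},y^{(i)})$ has mean at most $\mu(\omega)e^{o(n)}$. So it exceeds $\mu(\omega)e^{\delta n}$ with probability at most $e^{-\delta n+o(n)}$.

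The variables $\log(r_\omega+\delta)(X^{(i)},y^{(i)})$ lie in $[\log\delta,\log2]$. By invariance, their mean is $\int q_{O_\omega}\log(r_\omega+\delta)$. By Hoeffding's inequality, their average exceeds this mean by $\delta$ with exponentially small probability. Take a union bound and apply Lemma 5(i). ∎

We apply Lemma 4 with $k=(B+1)n$ to the vectors $v=(f,q^f)/(b+1)$, taking $\nu$ to be one atom plus Lebesgue measure. We call $L(v)$ the core of $f$. Let $\gamma\to0$ so slowly that the cores have size $o(n)$ in part (a), and size $o(n/\log n)$ in part (b).

Two kinds of multiplier $\varphi$ will be used. The first equals $1$ on the component $f$ and $0$ on the component $q^f$. The second equals $0$ on the component $f$ and $\delta/(r_\omega+\delta)$ on the component $q^f$.

### 4.4 Proof of the lower bound in Theorem 1

Put $\lambda_0=\log(p/n)/n$. We have $|J_-|\le(B+1)/\lambda_-=o(n)$. Let $G$ be the group of all permutations fixing $J_-$ pointwise, and use the prior $\tau f$ with $\tau$ uniform on $G$. Its Bayes risk is at most $R_n(f)$. By symmetry, we may evaluate (9) with truth $f$.

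Apply Lemma 4 to $G\cong S_{p-|J_-|}$, absorbing the coordinates in $J_-$ into the underlying space. Its proof uses only that the group preserves the measure, so it applies unchanged. Adjoin $J_-$ to the resulting core, and call the union $L$.

For $\tau\in G$, let $O=O(\tau)=L\cap\tau L$, which contains $J_-$. There are at most $2^{|L|}=e^{o(n)}$ possible overlaps. By a union bound, all but a fraction $e^{-(B+1)n+o(n)}$ of $G$ satisfy
$$\int\frac{q\cdot\tau q}{q_O+\delta}\le\int\frac{q_O\cdot\tau q_{\tau^{-1}O}}{q_O+\delta}+o(1)\le1+o(1),\qquad\langle f,\tau f\rangle=\langle f_O,\tau f_{\tau^{-1}O}\rangle+o(1).\tag{11}$$
Call such $\tau$ regular, and let $Z_O$ be the contribution to $Z$ from regular $\tau$ with overlap $O$. For large $n$, the prior probability of this overlap is at most
$$\Big(\frac{|L|}{p-|J_-|}\Big)^{|O\setminus J_-|}\le(n/p)^{|O\setminus J_-|}.$$
Apply Lemma 6 with $r_\omega=q_O$. With probability tending to one, every $O$ satisfies
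$$\tfrac1n\log Z_O\le-\lambda_0|O\setminus J_-|-H(O)+O(\sqrt\delta).$$

In (10), let $M$ be the average over $\tau\in G$ of $\prod_i\tau q_{J_-}(X^{(i)},y^{(i)})$. Then $M\ge\frac12\prod_iq_{J_-}(X^{(i)},y^{(i)})$. The law of $M/Z$ is the same under every $\tau f$. By (10), Lemma 5(i) and Chebyshev's inequality, with probability tending to one,
$$\tfrac1n\log Z\ge-H(J_-)-2\delta .$$

It follows that irregular $\tau$ have vanishing posterior mass. With probability tending to one, the posterior sample is regular and satisfies
$$\lambda_0|O\setminus J_-|\le\Delta+O(\sqrt\delta),\qquad\text{where }\Delta=H(J_-)-H(O).$$
The optimality of $J_-$ gives $\Delta\le\lambda_-|O\setminus J_-|+o(1)$. Together these bounds imply $\Delta=O(\sqrt\delta/\eta)$. By Lemma 5(iv), $\|f_O-f_{J_-}\|=O\big((\sqrt\delta/\eta)^{1/6}\big)$.

Since $\tau$ commutes with $\Pi_{J_-}$,
$$\langle f_{J_-},\tau f_{\tau^{-1}O}\rangle=\langle f_{J_-},\tau f_{J_-}\rangle\le\|f_{J_-}\|^2.$$
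The integrand in (9) is bounded, so the exceptional event contributes $o(1)$. By (11), the Bayes risk is therefore at least
$$\|f\|^2-\|f_{J_-}\|^2-O\big((\sqrt\delta/\eta)^{1/6}\big)-o(1).$$
Letting $\delta\to0$ proves part (a). ∎

### 4.5 Proof of the upper bound in Theorem 1

*Reduction to priors.* Let $e_+(f)$ be the least value of $e(J_+)$ among the admissible choices of $J_+$. It is constant on orbits. It suffices to prove that every finitely supported invariant prior on $\mathcal F$ has Bayes risk at most $\mathbb Ee_+(\theta)+o(1)$, uniformly in the prior.

Indeed, the minimax theorem then supplies an estimator for each finite invariant subset of $\mathcal F$. Only invariant priors are needed here, because Bayes risk is concave in the prior. We may take these estimators to have norm at most $b$. Such estimators form a weakly compact set in the $L^2$ space of $L^2(\mathbb P)$-valued functions of the data under the pure-noise law. Each risk is convex and lower semicontinuous on this set. The finite intersection property gives one estimator for all of $\mathcal F$.

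Choose $\epsilon\to0$ with $N=N(\epsilon;\mathcal F)=e^{o(n)}$. Take representatives $g_1,\dots,g_N$, with cores $L_1,\dots,L_N$. A draw from the prior can be written as $\tau g$, where $\tau$ is uniform and independent of $g$, and $\|g-g_j\|\le\epsilon$ for some $j=j(g)$.

Condition on the truth $f$, and let $L$ be its core. The estimates below are uniform in $f$, except that (10) is used under the prior. Put
$$\lambda_1=\frac{\log p}n,\qquad\Phi(f)=\min_J\{H(J)+\lambda_1|J|\}\le B.$$

*Sorting the hypotheses.* For a pair $(\tau,g)$, let $O=L\cap\tau L_j$ and $O'=\tau^{-1}O$. Its *type* $\omega$ consists of $j$, the restriction of $\tau$ to $O'$, and the sign of $\tau$. The type determines $O$, the $A_O$-invariant density $r_\omega=\tau q^{g_j}_{O'}$, and its conditional mean $m_\omega=\tau(g_j)_{O'}$.

There are at most $2N(|L|+1)^{\max_j|L_j|}=e^{o(n)}$ types. This is where we use $\log n=o(\log p)$. Each type has prior mass at most $(2/p)^{|O|}=e^{-n\lambda_1|O|+o(n)}$.

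Apply Lemma 4 to $f$ and $g_j$, with a union bound over types. Then replace $g_j$ by $g$, using $\|q^g-q^{g_j}\|\le\epsilon$. Outside a set of prior mass $e^{-(B+1)n+o(n)}$, we get
$$\int\frac{q\cdot\tau q^g}{r_\omega+\delta}\le\int\frac{q_O\,r_\omega}{r_\omega+\delta}+o(1)\le1+o(1),\qquad\langle f,\tau g\rangle=\langle f_O,m_\omega\rangle+o(1).\tag{12}$$
Call these pairs regular. By Lemma 6, with probability tending to one, the regular pairs of each type satisfy
$$\tfrac1n\log Z_\omega\le-\lambda_1|O|-H(O)-d^2(q_O,r_\omega)+O(\sqrt\delta).\tag{13}$$

*Bounding $Z$ from below.* Let $J_j$ attain $\Phi(g_j)$. In (10), let $M$ be the average over $j$ and $\tau$ of $\prod_i\tau q^{g_j}_{J_j}(X^{(i)},y^{(i)})$. Some $\tilde f=\tau g_j$ is within $\epsilon$ of $f$, and $J=\tau J_j$ attains $\Phi(\tilde f)$. Hence
$$M\ge(2Np^{|J|})^{-1}\prod_iq^{\tilde f}_J(X^{(i)},y^{(i)}).$$

By joint convexity, the Kullback–Leibler divergence of $q_J$ from $q_J^{\tilde f}$ is at most $\epsilon^2/2$. So $\sum_i\log(q_J/q^{\tilde f}_J)(X^{(i)},y^{(i)})$ has mean $o(n)$. As a log-likelihood ratio, its negative part has mean at most one. It is therefore $o(n)$ in probability.

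By Chebyshev's inequality, $\sum_i\log q_J(X^{(i)},y^{(i)})=-nH(J)+o(n)$ in probability. By Lemma 5(ii), the entropies for $f$ and $\tilde f$ differ by $O(\sqrt\delta)+o(1)$, uniformly over sets. Combining these facts with (10), with probability tending to one,
$$\tfrac1n\log Z\ge-\Phi(f)-O(\sqrt\delta).\tag{14}$$

*Identifying the overlap.* By (13) and (14), with probability tending to one the posterior sample is regular and
$$\lambda_1|O|+H(O)+d^2(q_O,r_\omega)\le\Phi(f)+O(\sqrt\delta).\tag{15}$$
The first two terms sum to at least $\Phi(f)$, so $d^2(q_O,r_\omega)=O(\sqrt\delta)$. Lemma 5(iii) and (12) now give
$$\|f\|^2-\langle f,\tau g\rangle\le e(O)+O(\delta^{1/12}).\tag{16}$$

It remains to compare $O$ with $J_+$, which has size at most $(B+1)/\lambda_+=o(p)$. Let $a=|J_+\setminus O|$ and $\Delta=H(O)-H(O\cup J_+)$. Using $O\cup J_+$ as a competitor in (15) gives
$$\Delta\le\lambda_1a+O(\sqrt\delta).$$
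The optimality of $J_+$ and Lemma 5(v) give
$$(1+\eta)\lambda_1a\le H(O\cap J_+)-H(J_+)+o(1)\le\Delta+O(\sqrt\delta).$$
Hence $\Delta=O(\sqrt\delta/\eta)$. By Lemma 5(iv) and $e(O\cup J_+)\le e(J_+)$,
$$e(O)\le e(J_+)+O\big((\sqrt\delta/\eta)^{1/3}\big).$$
Substitute this and (16) into (9), and let $\delta\to0$. This proves part (b). ∎

## 5 Discussion

For exchangeable covariates, subset selection arises from symmetry, without a sparse model. When $n=o(p)$ and $\|f\|_4=O(\sigma)$, an equivariant estimator cannot asymptotically improve on a partially symmetric approximation with $O(n/\log(p/n))$ distinguished covariates. When $n=p^{o(1)}$, a single information criterion determines which covariates these are.

Three questions remain open. First, when $n$ is a power of $p$, the prices $\log(p/n)$ and $\log p$ differ by a constant factor. The difference reflects the cost of assigning roles to the selected covariates, and we do not determine the exact curve there. Second, without exchangeability, the design itself may reveal the identities of the covariates, so a different benchmark is needed. Third, the estimator in Theorem 1(b) comes from the minimax theorem and is not computationally efficient. Noisy sparse parities are covered by the theorem, so an efficient method should not be expected in general. It would be valuable to know for which functions one exists.

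## References

[1] E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.

[2] C. Aksoylar, G. Atia and V. Saligrama. Sparse signal processing with linear and nonlinear observations: a unified Shannon-theoretic approach. *IEEE Trans. Inform. Theory*, 63, 2017.

[3] E. Blais, A. Weinstein and Y. Yoshida. Partially symmetric functions are efficiently isomorphism testable. *SIAM J. Comput.*, 44, 2015.

[4] S. Chakraborty, E. Fischer, D. García-Soriano and A. Matsliah. Junto-symmetric functions, hypergraph isomorphism and crunching. *CCC*, 2012.

[5] P. Clote and E. Kranakis. Boolean functions, invariance groups, and parallel complexity. *SIAM J. Comput.*, 20, 1991.

[6] P. Diaconis and L. Saloff-Coste. Comparison techniques for random walk on finite groups. *Ann. Probab.*, 21, 1993.

[7] D. Foster and E. George. The risk inflation criterion for multiple regression. *Ann. Statist.*, 22, 1994.

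[8] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

[9] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 45, 2016.

[10] T. Hastie, R. Tibshirani and J. Friedman. *The Elements of Statistical Learning*, 2nd ed. Springer, 2009.

[11] A. Juditsky, P. Rigollet and A. Tsybakov. Learning by mirror averaging. *Ann. Statist.*, 36, 2008.

[12] P. Keevash and N. Lifshitz. Sharp hypercontractivity for symmetric groups and its applications. arXiv:2307.15030, 2023.

[13] C. Luneau, J. Barbier and N. Macris. Information theoretic limits of learning a sparse rule. *NeurIPS*, 2020.

[14] M. Neykov. Sparse convexification for high-dimensional constrained regression. arXiv:2606.09021, 2026.

[15] A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

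[16] A. Orlitsky and A. T. Suresh. Competitive distribution estimation: why is Good–Turing good. *NIPS*, 2015.

[17] G. Raskutti, M. J. Wainwright and B. Yu. Lower bounds on minimax rates for nonparametric regression with additive sparsity and smoothness. *NIPS*, 2009.

[18] G. Raskutti, M. J. Wainwright and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.*, 13, 2012.

[19] G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

[20] J. Scarlett and V. Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inform. Theory*, 63, 2017.

[21] G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.

[22] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27, 1999.

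[23] Y. Yang and S. Tokdar. Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.*, 43, 2015.
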